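\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{Exact Robustness Auditing \\ with a Linear Exponent in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conclusion drawn from data is fragile if discarding a few samples overturns it.
The stability of a conclusion is the smallest total sample weight whose removal does so.
For the sign of a least-squares coefficient, with $n$ samples in dimension $d$, Moitra and Rohatgi gave an exact algorithm that runs in time $n^{O(d^3)}$, and ruled out time $n^{o(d)}$ under the Exponential Time Hypothesis.
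We close this gap with an exact algorithm that runs in time $d^{O(d)}n^{2d}$ on arbitrary data.
The algorithm applies to every estimator defined by polynomial estimating equations, so it also audits significance tests, and a variant computes the $s$-value to any prescribed accuracy.
We then show that time $n^{\Omega(d)}$ is needed even to distinguish stability $0.01n$ from stability $0.99n$, under the same hypothesis.
\end{abstract}

\section{Introduction}
Empirical studies often end with a statement about one fitted coefficient: a treatment has a positive effect, or the effect is significant.
Broderick, Giordano and Meager~\cite{bgm} found published studies in which such statements are overturned by dropping less than one percent of the data.
\emph{Robustness auditing} is the task of computing how much data must be removed to overturn a conclusion.
A heuristic can exhibit a harmful removal.
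Certifying that there is none requires the global solution of a non-convex problem with one variable per sample.

Moitra and Rohatgi~\cite{mr} began the study of the complexity of this problem.
They allow fractions of samples to be removed, and call \emph{stability} the least removal that makes a given least-squares coefficient vanish.
They decide whether the stability is below a threshold in time $n^{O(d^3)}$, and prove that time $n^{o(d)}$ is impossible under the Exponential Time Hypothesis (ETH).
Later work gives practical certificates whose quality depends on the dataset~\cite{fh,rh}, and efficient algorithms for special designs or targets~\cite{fh,kk}.
To our knowledge, the gap between the exponents $d$ and $d^3$ has remained open.

Two related questions are left open in~\cite{mr}.
The first concerns the \emph{$s$-value}~\cite{gr}, which measures a reweighting by its Kullback--Leibler divergence, and for which Moitra and Rohatgi note the lack of an algorithm with guarantees.
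The second concerns approximation.
They reach additive error $O(\varepsilon n)$ in time roughly $n^{d+O(1)}$ under a mild anti-concentration condition, and in time $f(d)\,\mathrm{poly}(n)$ under a stronger one.
Their lower bound covers only exact algorithms, so it does not tell whether the stronger condition is needed.

This paper answers the three questions.
Its central object is a short list of low-dimensional faces of the cube $[0,1]^n$.
For every value of the parameters, a cheapest reweighting that produces this value lies on one of these faces.

\textbf{Contributions and paper organization}~In Section~\ref{sec:problem}, we state \textbf{auditing as a reweighting problem} for general estimating equations.
In Section~\ref{sec:dual}, we construct the list of faces and \textbf{compute least-squares stability exactly in time $d^{O(d)}n^{2d}$}.
We also obtain a linear exponent for significance tests, for the $s$-value and, up to a gradient tolerance, for logistic regression.
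In Section~\ref{sec:lower}, we show that \textbf{coarse approximation already requires time $n^{\Omega(d)}$} under ETH, even with the mild anti-concentration condition, and that any such list needs $n^{2d-O(1)}$ faces.
All proofs are in Appendix~\ref{app:proofs}.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$.
The vectors $e_j$ form the canonical basis.
The infimum of the empty set is $+\infty$.
The sign vector of a list of polynomials at a point records which of them are negative, zero or positive there.
Input numbers are rationals with a common denominator, written with at most $L$ bits each.
Upper bounds on running times omit a factor polynomial in $L+\log n$.
To compute a number \emph{exactly} is to return it as a real algebraic number.

\section{Robustness auditing as a reweighting problem}
\label{sec:problem}
We consider $n$ samples and parameters $\theta\in\R^q$.
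Sample $i$ has a \emph{score} $g_i(\theta)\in\R^p$, which is typically the gradient of its loss.
With weights $w\in\R^n_+$, the estimator solves
\begin{equation}
\label{eq:estimating}
g_0(\theta)+\sum_{i=1}^n w_i\,g_i(\theta)=0,
\end{equation}
where $g_0$ collects the terms that are not reweighted, such as a regularizer.
The conclusion under audit is overturned when $\theta$ lies in a \emph{null set} $\mathcal N\subseteq\R^q$.
Its \emph{stability} is
\begin{equation}
\label{eq:stability}
S:=\inf\Big\{n-\sum_{i=1}^n w_i\ \Big|\ w\in[0,1]^n,\ \theta\in\mathcal N,\ \eqref{eq:estimating}\text{ holds}\Big\}.
\end{equation}
One may also charge for the divergence from the empirical distribution:
\begin{equation}
\label{eq:kl}
S_{\KL}:=\inf\Big\{\frac1n\sum_{i=1}^n w_i\ln w_i\ \Big|\ w\ge0,\ \sum_{i=1}^n w_i=n,\ \theta\in\mathcal N,\ \eqref{eq:estimating}\text{ holds}\Big\}.
\end{equation}
The $s$-value of~\cite{gr} is $\exp(-S_{\KL})$.
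Unless stated otherwise, we work under the following assumption, with $p,q,r,D\ge1$.
\begin{assumption}[Polynomial audit]
\label{ass:poly}
The maps $g_0,\dots,g_n$ are polynomial of degree at most $D$.
The set $\mathcal N$ is defined by a conjunction of at most $r$ polynomial equations and inequalities, strict or not, of degree at most $D$.
\end{assumption}
The assumption concerns only the form of the estimator.
The data may be degenerate or badly conditioned.

\subsection{Which conclusions can be audited?}
\label{subsec:examples}
Let the samples be $(x_i,y_i)\in\R^d\times\R$ with $d\ge2$.
Let $\rho_i(\beta)=y_i-\langle x_i,\beta\rangle$ be the residuals.

\textbf{Least squares.}
To audit the first coefficient, we put $\beta=(0,\theta)$ and take
\begin{equation}
\label{eq:ols}
g_0=0,\qquad g_i=\rho_i(\beta)\,x_i,\qquad \mathcal N=\R^{d-1}.
\end{equation}
Here $p=d$, $q=d-1$ and $D=1$, and $S$ is the stability defined in~\cite{mr}.

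\textbf{Significance.}
The heteroskedasticity-robust variance of $\beta_1$ is $s=\sum_iw_i\rho_i^2\langle x_i,v\rangle^2$, where $v$ solves $\sum_iw_ix_ix_i^Tv=e_1$.
We take $\theta=(\beta,v,s)$ and
\[
g_0=(0,-e_1,-s),\qquad
g_i=\big(\rho_ix_i,\ \langle x_i,v\rangle x_i,\ \rho_i^2\langle x_i,v\rangle^2\big).
\]
Loss of significance at critical value $z$ corresponds to $\mathcal N=\{\beta_1^2\le z^2s\}$.
A significantly negative effect corresponds to $\mathcal N=\{\beta_1<0,\ \beta_1^2>z^2s\}$.
Since only one column of the inverse Hessian is carried along, $p=q=2d+1$.

\textbf{Two-stage least squares.}
With instruments $z_i\in\R^{d'}$, we take $\theta=(\beta,\gamma)$, $g_0=0$ and
$g_i=\big((\rho_i-\langle z_i,\gamma\rangle)z_i,\ \langle z_i,\gamma\rangle x_i\big)$.
Here $p=q=d+d'$.

\subsection{Solving the problem at fixed parameters}
For a fixed $\theta$, the cheapest removal is the value of a linear program:
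\begin{equation}
\label{eq:lp}
c(\theta):=\min\Big\{n-\sum_{i=1}^nw_i\ \Big|\ w\in[0,1]^n,\ \eqref{eq:estimating}\text{ holds}\Big\},
\qquad S=\inf_{\theta\in\mathcal N}c(\theta).
\end{equation}
Given a dual vector $u\in\R^p$, we call $\mu_i=1-\langle u,g_i(\theta)\rangle$ the \emph{margin} of sample $i$.
Every feasible $w$ satisfies
\begin{equation}
\label{eq:margin}
\sum_{i=1}^nw_i=-\langle u,g_0(\theta)\rangle+\sum_{i=1}^n\mu_iw_i.
\end{equation}
Hence a feasible $w$ is optimal if it keeps all samples of positive margin and removes all samples of negative margin.

Moitra and Rohatgi also use duality, in a sentence of the form ``there exists $\theta$ such that for all $u$\dots''.
They enumerate the $n^{O(d)}$ possible orderings of the numbers $\langle u,g_i(\theta)\rangle$ and then eliminate the two blocks of quantifiers.
This last step multiplies the exponent by $O(d^2)$.
To avoid it, we would like to guess the optimal $u$ along with $\theta$, and read the weights from the signs of the margins.

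\subsection{A toy example}
\label{subsec:toy}
The obstacle is that many margins can vanish together.
Take $d=2$, with $N$ copies of the sample $x=(1,0)$, $y=1$, and one more sample $x=(1,\tau)$, $y=-N/2$.

If $\tau=0$, the cheapest removal takes half of the weight of the copies, so $S=N/2$.
All $N$ copies have margin zero, and the signs do not tell how many of them to keep.
If $\tau\ne0$, the second coordinate of~\eqref{eq:estimating} forces the weighted residual of the last sample to vanish.
The first coordinate then forces the removal of every copy, so $S=N$.

Stability is therefore discontinuous in the data, and we cannot break ties by perturbing the samples.
We will perturb the cost of removing them instead, which leaves the feasible set unchanged.

\section{A Dual View on the Cheapest Reweighting}
\label{sec:dual}
For disjoint $B,K\subseteq[n]$, let $\mathcal F(B,K)$ be the face of $[0,1]^n$ on which $w_i=1$ for $i\in K$ and $w_i=0$ for $i\notin B\cup K$.
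Its dimension is $|B|$.
\begin{definition}
\label{def:complete}
A list of faces of dimension at most $p$ is \emph{complete} if, for every $\theta\in\R^q$ with $c(\theta)<\infty$, one of its faces contains a minimizer of~\eqref{eq:lp}.
\end{definition}
On one such face, the audit has at most $p+q$ variables.
It remains to find a short complete list among the exponentially many faces.

\subsection{Few fractional weights determine all the others}
The $n$ margins depend on only $p$ dual variables, so for generic scores at most $p$ of them vanish.
Ivanova and Ablin~\cite{ia} use the same dimension count to bound the support of stationary weights in bilevel reweighting.
The existence of an optimal removal with few fractional weights is also noted in~\cite{mr}.
We need a version that holds for all scores and that identifies the integral weights.
We obtain it from the classical perturbation method of linear programming~\cite{charnes}, by giving sample $i$ the cost $1+\xi^i$ for a small $\xi>0$.

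\begin{proposition}
\label{prop:sparse}
Fix $\theta$ with $c(\theta)<\infty$, and write $g_i$ for $g_i(\theta)$.
There are a set $B\subseteq[n]$ and a minimizer $w$ of~\eqref{eq:lp} with the following properties.
The vectors $(g_j)_{j\in B}$ form a basis of $\mathrm{span}(g_1,\dots,g_n)$.
For $i\notin B$, write $g_i=\sum_{j\in B}a_{ij}g_j$ and consider the non-zero polynomial
\begin{equation}
\label{eq:lex}
\mu_i(\xi)=\Big(1-\sum_{j\in B}a_{ij}\Big)+\xi^i-\sum_{j\in B}a_{ij}\,\xi^j.
\end{equation}
Then $w_i=1$ if the lowest-order non-zero coefficient of $\mu_i(\xi)$ is positive, and $w_i=0$ otherwise.
\end{proposition}

By Cramer's rule, these coefficients are ratios of polynomials in $\theta$.
For $B\subseteq[n]$ and $I\subseteq[p]$ of the same size, let $\Delta(\theta)$ be the determinant of the matrix with columns $(g_j(\theta))_{j\in B}$, restricted to the rows in $I$.
We set $\Delta=1$ if $B$ is empty.
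Let $\Delta_{ij}(\theta)$ be the same determinant with $g_i$ in place of $g_j$, and put
\[
\mathcal P_{B,I}=\{\Delta\}\ \cup\ \{\Delta_{ij}\}_{i\notin B,\,j\in B}\ \cup\ \Big\{\Delta-\sum_{j\in B}\Delta_{ij}\Big\}_{i\notin B}.
\]
With $a_{ij}=\Delta_{ij}/\Delta$, a sign vector $\sigma$ of $\mathcal P_{B,I}$ in which $\Delta\neq0$ determines the sign of every coefficient in~\eqref{eq:lex}.
We let $K(\sigma)$ be the set of $i\notin B$ whose lowest-order non-zero coefficient is positive.

\begin{proposition}
\label{prop:list}
Let $(B,I)$ range over all pairs of the same size, and let $\sigma$ range over the sign vectors of $\mathcal P_{B,I}$ on $\R^q$ with $\Delta\ne0$.
The faces $\mathcal F(B,K(\sigma))$ form a complete list.
This list has at most $n^{p+q}(2pD)^{O(p+q)}$ members and can be computed in time $n^{p+q+1}(2pD)^{O(p+q)}$.
\end{proposition}
The list does not depend on $\mathcal N$, so it serves all conclusions about the same parameters.

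\subsection{The exact algorithm}
Algorithm~\ref{algo:exact} solves the audit on each face of the list.
It does not require $\theta$ to realize the sign vector that produced the face, since every feasible point of a subproblem is a valid reweighting.
The number of constraints in a subproblem is therefore independent of $n$.

\begin{algorithm}[t]
\caption{Exact Audit}
\label{algo:exact}
\begin{algorithmic}
\STATE {\bfseries Input:} Scores $g_0,\dots,g_n$, null set $\mathcal N$.
\FOR{each face $\mathcal F(B,K)$ in the list of Proposition~\ref{prop:list}}
\STATE Form the polynomial map $g_K=g_0+\sum_{i\in K}g_i$.
\STATE Compute the infimum $S_{B,K}$ of $n-|K|-\sum_{j\in B}w_j$ over all $\theta\in\mathcal N$ and $(w_j)_{j\in B}\in[0,1]^B$ such that $g_K(\theta)+\sum_{j\in B}w_jg_j(\theta)=0$.
\ENDFOR
\STATE {\bfseries Return:} the smallest $S_{B,K}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
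\label{thm:exact}
Algorithm~\ref{algo:exact} computes $S$ exactly in time $n^{p+q+1}(2prD)^{O(p+q)}$.
In particular, least-squares stability can be computed exactly in time $d^{O(d)}n^{2d}$.
\end{theorem}
Together with the lower bound of~\cite{mr}, this shows that the optimal exponent of $n$ for exact least-squares auditing is $\Theta(d)$ under ETH.
For the significance audits of Section~\ref{subsec:examples}, the running time is $d^{O(d)}n^{4d+3}$.

\subsection{The $s$-value and logistic regression}
For the divergence cost~\eqref{eq:kl}, the optimal weights at a fixed $\theta$ are an exponential tilt of the data~\cite{gr}.
Two difficulties arise.
The tilt is not polynomial, and no finite dual vector exists when the constraints force some weights to be zero.
We remove both by replacing the exponential with a polynomial that reaches zero at a finite point.
Once more, only the cost changes.

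\begin{theorem}
\label{thm:kl}
Given a rational $\varepsilon\in(0,1/2)$, one can decide whether $S_{\KL}$ is finite and, if so, compute it within additive error $\varepsilon$, in time $\big(2nprD\log(1/\varepsilon)\big)^{O(p+q)}$.
For least squares, this is $\big(nd\log(1/\varepsilon)\big)^{O(d)}$.
\end{theorem}
The $s$-value is thus obtained within a factor $e^{\pm\varepsilon}$.

Scores that are not polynomial call for a tolerance.
Consider logistic regression with $y_i\in\{0,1\}$, $\|x_i\|_\infty\le1$ and scores $g_i=(y_i-\mathrm{sig}(\langle x_i,\beta\rangle))x_i$, where $\mathrm{sig}(t)=1/(1+e^{-t})$.
Let $S_\eta$ be the infimum of $n-\sum_iw_i$ over $w\in[0,1]^n$ and $\beta$ with $\beta_1=0$ and $\|\sum_iw_ig_i\|_\infty\le\eta$.
The stability is $S_0$.

\begin{proposition}
\label{prop:logistic}
Given a rational $\eta\in(0,1/2)$, one can compute a number $\hat S$ with $S_\eta\le\hat S\le S_0$ in time $\big(nd\log(1/\eta)\big)^{O(d)}$.
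\end{proposition}
The output is always a valid lower bound on the stability.
Any larger budget allows a reweighting under which some model with $\beta_1=0$ has gradient at most $\eta$.

\section{Lower Bounds}
\label{sec:lower}
\subsection{The cost of approximation}
Following~\cite{mr}, a least-squares dataset is \emph{$(\varepsilon,\delta)$-anti-concentrated} if, for every $\beta$, at most $\varepsilon n$ samples satisfy $|\rho_i(\beta)|<\delta\bar\rho$.
Here $\bar\rho$ is the root mean square residual of the unweighted fit.
This is the mild condition mentioned in the introduction.

\begin{theorem}
\label{thm:hard}
Assume ETH.
There is $c_0>0$ such that, for every fixed $\varepsilon\in(0,1/3)$ and every large enough fixed $d$, no algorithm running in time $n^{c_0d}\,\mathrm{poly}(L)$ distinguishes the following two cases for least squares:
\begin{enumerate}
\item[(i)] $S\le\varepsilon n$ and $S_{\KL}\le\varepsilon$;
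\item[(ii)] $S\ge(1-\varepsilon)n$ and $S_{\KL}\ge\ln(1/\varepsilon)$.
\end{enumerate}
This remains true on $(3\varepsilon,\varepsilon/4)$-anti-concentrated datasets.
\end{theorem}
Hence the $f(d)\,\mathrm{poly}(n)$ approximation of~\cite{mr} cannot be extended to the mild condition.
The exponent in Theorem~\ref{thm:kl} is also optimal for least squares, up to a constant factor.
The proof combines the hardness of $d$-SUM~\cite{pw} with the moment curve with a missing power used by Erickson~\cite{erickson}.

\subsection{The number of faces}
For least squares, Proposition~\ref{prop:list} gives $d^{O(d)}n^{2d-1}$ faces.
Since $\theta$ has only $d-1$ coordinates, one might hope that about $n^{d-1}$ faces would do.
This is not the case.

\begin{theorem}
\label{thm:faces}
For all $d\ge3$ and $m\ge2$, there is a least-squares dataset with $n=4m(d-2)+3$ samples for which every complete list has at least $m^{2d-4}$ faces.
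\end{theorem}
For fixed $d$, the worst-case size of a shortest complete list thus lies between $\Omega(n^{2d-4})$ and $O(n^{2d-1})$.
In the construction, one coordinate of $\theta$ steers the dual vector through $m^{d-2}$ regimes, and the other coordinates contribute another factor $m^{d-2}$.
The first part composes sawtooth maps as in~\cite{telgarsky}.
It is related to the zonotopes with large planar sections of~\cite{rwz}.

\section*{Discussion \& Conclusion}
Under ETH, auditing least squares takes time $n^{\Theta(d)}$, whether one wants the exact stability, a coarse approximation of it, or the $s$-value.
The upper bound needs no assumption on the data and extends to other estimating equations.

Our results have three limitations.
First, they concern fractional removals, as in~\cite{mr}.
The value $S$ is a lower bound on the number of whole samples that must be dropped to reach the null set, but we do not compute that number.
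Second, Theorem~\ref{thm:faces} restricts only the methods that go through a complete list, so the best constant in the exponent remains open.
Third, our algorithms call general routines from real algebraic geometry, and we make no claim about their speed in practice.

\begin{thebibliography}{99}
\bibitem{bpr96} S.~Basu, R.~Pollack, and M.-F. Roy.
On the combinatorial and algebraic complexity of quantifier elimination.
\emph{Journal of the ACM}, 43(6), 1996.

\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}.
Springer, second edition, 2006.

\bibitem{bt} A.~Ben-Tal and M.~Teboulle.
A geometric property of the least squares solution of linear equations.
\emph{Linear Algebra and its Applications}, 139, 1990.

\bibitem{bgm} T.~Broderick, R.~Giordano, and R.~Meager.
An automatic finite-sample robustness metric: when can dropping a little data make a big difference?
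\emph{arXiv:2011.14999}, 2020.

\bibitem{charnes} A.~Charnes.
Optimality and degeneracy in linear programming.
\emph{Econometrica}, 20(2), 1952.

\bibitem{erickson} J.~Erickson.
New lower bounds for convex hull problems in odd dimensions.
\emph{SIAM Journal on Computing}, 28(4), 1999.

\bibitem{fh} D.~Freund and S.~B. Hopkins.
Towards practical robustness auditing for linear regression.
\emph{arXiv:2307.16315}, 2023.

\bibitem{gr} S.~Gupta and D.~Rothenh\"ausler.
The $s$-value: evaluating stability with respect to distributional shifts.
In \emph{NeurIPS}, 2023.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem{ia} A.~Ivanova and P.~Ablin.
A challenge in reweighting data with bilevel optimization.
\emph{arXiv:2310.17386}, 2023.

\bibitem{kk} L.~D. Konrad and N.~Kuschnig.
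Finding most influential sets.
\emph{arXiv:2606.05919}, 2026.

\bibitem{mr} A.~Moitra and D.~Rohatgi.
Provably auditing ordinary least squares in low dimensions.
In \emph{ICLR}, 2023. \emph{arXiv:2205.14284}.

\bibitem{pw} M.~P\u{a}tra\c{s}cu and R.~Williams.
On the possibility of faster SAT algorithms.
In \emph{SODA}, 2010.

\bibitem{rwz} T.~R\"orig, N.~Witte, and G.~M. Ziegler.
Zonotopes with large 2D-cuts.
\emph{Discrete \& Computational Geometry}, 42, 2009.

\bibitem{rh} I.~Rubinstein and S.~B. Hopkins.
Robustness auditing for linear regression: to singularity and beyond.
\emph{arXiv:2410.07916}, 2024.

\bibitem{telgarsky} M.~Telgarsky.
Benefits of depth in neural networks.
In \emph{COLT}, 2016.
\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}
We use two results from real algebraic geometry; see~\cite{bpr96} and~\cite[Chapters 13 and 14]{bpr}.
Both concern $s\ge1$ polynomials with integer coefficients, of degree at most $E\ge2$, in $v\ge1$ variables.
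The running times omit a factor polynomial in the bit size of the coefficients.
\begin{enumerate}
\item[(R1)] The polynomials have at most $s^vE^{O(v)}$ sign vectors on $\R^v$, and these can be listed in time $s^{v+1}E^{O(v)}$.
\item[(R2)] Let $Z\subseteq\R^v$ be defined by a conjunction of equations and inequalities in these polynomials, and let $f$ have degree at most $E$.
In time $(sE)^{O(v)}$, one can decide whether $Z$ is empty and compute $\inf_Zf$ exactly.
\end{enumerate}
Statement (R2) is the elimination of one block of quantifiers in the formula $\exists x\,(x\in Z\wedge f(x)\le z)$, which has the single free variable $z$.
It does not require $Z$ to be closed or bounded, or the infimum to be attained.

\subsection{Proof of Proposition~\ref{prop:sparse}}
Let $V=\mathrm{span}(g_1,\dots,g_n)$.
Since~\eqref{eq:lp} is feasible, $g_0\in V$.
If $V=\{0\}$, we take $B=\emptyset$ and $w=(1,\dots,1)$.
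Assume now that $V\ne\{0\}$.

Put $b_i=1+\xi^i$.
We fix $\xi>0$ so small that two conditions hold.
\begin{enumerate}
\item[(a)] Every vertex of the feasible polytope that maximizes $\sum_ib_iw_i$ also maximizes $\sum_iw_i$.
\item[(b)] For every basis $B$ and every $i\notin B$, the number $\mu_i(\xi)$ has the sign of the lowest-order non-zero coefficient of~\eqref{eq:lex}.
\end{enumerate}
This is possible because there are finitely many vertices and bases.
The polynomial~\eqref{eq:lex} is non-zero because its coefficient of $\xi^i$ is $1$.

Let $w$ be a vertex that maximizes $\sum_ib_iw_i$.
By (a), it is a minimizer of~\eqref{eq:lp}.
By linear programming duality, $\sum_ib_iw_i$ is the minimum over $u\in\R^p$ of
\[
\Phi(u)=-\langle u,g_0\rangle+\sum_{i=1}^n\big(b_i-\langle u,g_i\rangle\big)_+,
\]
and this minimum is attained.
As $\Phi$ depends only on the projection of $u$ on $V$, some minimizer $u^0$ lies in $V$.
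Choose signs $s_i\in\{-1,1\}$ such that $u^0$ belongs to the polyhedron
\[
Q=\{u\in V\mid s_i(b_i-\langle u,g_i\rangle)\ge0\text{ for all }i\in[n]\}.
\]
The function $\Phi$ is affine on $Q$.
The polyhedron $Q$ contains no line, because the $g_i$ span $V$.
Hence $\Phi$ attains its minimum at a vertex $u$ of $Q$.
At a vertex, there is a basis $(g_j)_{j\in B}$ of $V$ with $\langle u,g_j\rangle=b_j$ for all $j\in B$.
For $i\notin B$, it follows that
\[
b_i-\langle u,g_i\rangle=b_i-\sum_{j\in B}a_{ij}b_j=\mu_i(\xi).
\]
Finally,~\eqref{eq:estimating} gives
\[
0=\Phi(u)-\sum_{i=1}^nb_iw_i=\sum_{i\notin B}\big(\mu_i(\xi)_+-w_i\,\mu_i(\xi)\big).
\]
Each term of this sum is non-negative, so each is zero.
Thus $w_i=1$ if $\mu_i(\xi)>0$, and $w_i=0$ if $\mu_i(\xi)<0$.
Condition (b) concludes the proof.

\subsection{Proof of Proposition~\ref{prop:list}}
Fix $\theta$ with $c(\theta)<\infty$, and take $B$ and $w$ from Proposition~\ref{prop:sparse}.
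The columns $(g_j(\theta))_{j\in B}$ are independent, so $|B|\le p$ and some row set $I$ has $\Delta(\theta)\ne0$.
We restrict the identity $g_i=\sum_ja_{ij}g_j$ to the rows in $I$.
Cramer's rule gives $a_{ij}=\Delta_{ij}(\theta)/\Delta(\theta)$.
If $\sigma$ is the sign vector of $\mathcal P_{B,I}$ at $\theta$, then $w\in\mathcal F(B,K(\sigma))$.
The list is therefore complete.

The number of pairs $(B,I)$ is $\sum_k\binom nk\binom pk\le(n+1)^p$.
Each family $\mathcal P_{B,I}$ has at most $n(p+2)$ polynomials, of degree at most $pD$, in $q$ variables.
Each of them is expanded in time $(2pD)^{O(p+q)}$ by the Leibniz formula.
By (R1), the family has at most $n^q(2pD)^{O(q)}$ sign vectors, and they are listed in time $n^{q+1}(2pD)^{O(q)}$.
Reading $K(\sigma)$ from $\sigma$ takes time $O(np)$.
Summing over the pairs $(B,I)$ gives both bounds.

\subsection{Proof of Theorem~\ref{thm:exact}}
Take a feasible point of the subproblem for $(B,K)$, and extend its weights by ones on $K$ and zeros elsewhere.
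This gives a feasible point of~\eqref{eq:stability} with the same cost.
Hence $S\le S_{B,K}$ for every face.

Conversely, let $\theta\in\mathcal N$ with $c(\theta)<\infty$.
Some face of the list contains a minimizer of~\eqref{eq:lp}, and for this face $S_{B,K}\le c(\theta)$.
Taking the infimum over $\theta$ gives $\min S_{B,K}\le S$.
The algorithm thus returns $S$, including when $S=+\infty$.

For each face, forming $g_K$ takes time $n(2pD)^{O(q)}$.
The subproblem has at most $p+q$ variables and $r+3p$ constraints, of degree at most $D+1$.
By (R2), it is solved in time $(2prD)^{O(p+q)}$.
The resulting algebraic numbers are compared in time polynomial in their size.
Multiplying by the number of faces gives the stated bound.
For~\eqref{eq:ols}, we have $p+q+1=2d$ and may take $r=D=1$.

\subsection{Proof of Theorem~\ref{thm:kl}}
Put $\bar g_0=(g_0,-n)$ and $\bar g_i=(g_i,1)$.
For a fixed $\theta$, the feasible weights in~\eqref{eq:kl} form the polytope
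\[
W(\theta)=\Big\{w\ge0\ \Big|\ \bar g_0(\theta)+\sum_{i=1}^nw_i\bar g_i(\theta)=0\Big\}\subseteq[0,n]^n.
\]

\textbf{A surrogate cost.}
Let $\eta=\varepsilon/4$.
Let $\Lambda\ge\ln(16n/\varepsilon^2)$ be an integer of order $\log(n/\varepsilon)$, and put $a=e^{-\Lambda}\le\varepsilon^2/16$.
Let $P$ be the Taylor polynomial of $\exp$ at $0$ of degree $8\Lambda-1$.
For $|t|\le\Lambda$,
\[
|P(t)-e^t|\le e^{\Lambda}\frac{\Lambda^{8\Lambda}}{(8\Lambda)!}\le e^\Lambda(e/8)^{8\Lambda}\le e^{-7\Lambda}\le\eta e^t.
\]
Define the polynomials
\[
\psi(t)=\int_{-\Lambda}^tP(s)\,ds,\qquad \chi(t)=\int_{-\Lambda}^tsP(s)\,ds.
\]
On $[-\Lambda,\Lambda]$, the function $\psi$ is strictly increasing and satisfies
\begin{equation}
\label{eq:psi}
(1-\eta)(e^t-a)\le\psi(t)\le(1+\eta)(e^t-a).
\end{equation}
In particular, $\psi(-\Lambda)=0$ and $\psi(\Lambda)>n$.
For $0\le x\le\psi(\Lambda)$, let
\[
\phi(x)=\int_0^x\psi^{-1}(v)\,dv=\chi(\psi^{-1}(x)).
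\]
This function is continuously differentiable, with $\phi'(0)=-\Lambda$.

By~\eqref{eq:psi}, we have $|\psi^{-1}(v)-\ln(v+a)|\le2\eta$.
Moreover, $0\le\ln(v+a)-\ln v\le\sqrt{a/v}$ for $v>0$.
Integrating from $0$ to $x$ gives
\[
|\phi(x)-(x\ln x-x)|\le2\eta x+2\sqrt{ax}.
\]
Let $C(w)=1+\frac1n\sum_i\phi(w_i)$.
If $w\ge0$ and $\sum_iw_i=n$, Jensen's inequality yields
\[
\Big|C(w)-\frac1n\sum_{i=1}^nw_i\ln w_i\Big|\le2\eta+2\sqrt a\le\varepsilon.
\]
It therefore suffices to compute $C^*=\inf\{C(w)\mid\theta\in\mathcal N,\ w\in W(\theta)\}$ exactly.

\textbf{Minimizing the surrogate.}
For $u\in\R^{p+1}$, put $t_i=\langle u,\bar g_i(\theta)\rangle$.
We use (R1) to list the sets $K=\{i\mid t_i>-\Lambda\}$ that arise as $(\theta,u)$ varies.
For each of them, we use (R2) to compute the infimum $C_K$ of $1+\frac1n\sum_{i\in K}\chi(t_i)$ over all $(\theta,u)$ such that
\[
\theta\in\mathcal N,\qquad -\Lambda\le t_i\le\Lambda\ \ (i\in K),\qquad \bar g_0(\theta)+\sum_{i\in K}\psi(t_i)\,\bar g_i(\theta)=0.
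\]
We claim that $C^*=\min_KC_K$.

Given a feasible $(\theta,u)$, set $w_i=\psi(t_i)$ on $K$ and $w_i=0$ elsewhere.
Then $w\in W(\theta)$ and the objective equals $C(w)$.
Hence $C^*\le C_K$.

Conversely, let $\theta\in\mathcal N$ with $W(\theta)\ne\emptyset$, and let $w$ minimize $C$ on $W(\theta)$.
The constraints are linear and $\phi$ is continuously differentiable, so the Karush--Kuhn--Tucker conditions hold.
They give $u$ such that $\psi^{-1}(w_i)\ge t_i$ for all $i$, with equality when $w_i>0$.
Thus $t_i\le-\Lambda$ when $w_i=0$.
When $w_i>0$, we have $-\Lambda<t_i<\Lambda$ and $w_i=\psi(t_i)$.
The support $K$ of $w$ is therefore on the list, and $C_K\le C(w)$.
This proves the claim.

All calls involve $p+q+1$ variables and $O(n+p+r)$ polynomials of degree $O(\Lambda D)$.
The running time follows from (R1) and (R2).

\subsection{Proof of Proposition~\ref{prop:logistic}}
Let $\eta'=\eta/(2n)$, and let $\Lambda\ge\ln(1/\eta')$ be an integer of order $\log(n/\eta)$.
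We build a piecewise polynomial function $h$ with $|h-\mathrm{sig}|\le\eta'$ on $\R$.
It equals $0$ on $(-\infty,-\Lambda)$ and $1$ on $[\Lambda,\infty)$.
On each remaining interval $[j,j+1)$, it is a Taylor polynomial of $\mathrm{sig}$ at the midpoint.

On the strip $|\mathrm{Im}\,z|\le\pi/2$, we have $\mathrm{Re}\,e^{-z}\ge0$, so $\mathrm{sig}$ is analytic and bounded by $1$ there.
By Cauchy's estimates, the Taylor term of order $k$ is at most $\pi^{-k}$ in absolute value on the interval.
Degree $O(\Lambda)$ therefore suffices, and the Taylor coefficients can be rounded to $O(\Lambda)$ bits.

Let $\tilde g_i=(y_i-h(\langle x_i,\beta\rangle))x_i$.
Let $\hat S$ be defined like $S_{\eta/2}$, with $\tilde g_i$ in place of $g_i$.
For all $w\in[0,1]^n$ and all $\beta$, we have $\|\sum_iw_i(\tilde g_i-g_i)\|_\infty\le\eta/2$.
Hence $S_\eta\le\hat S\le S_0$.

To compute $\hat S$, we apply (R1) to the affine functions $\langle x_i,\beta\rangle-j$, for integers $|j|\le\Lambda$, on $\{\beta_1=0\}$.
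This lists the $(n\Lambda)^{O(d)}$ possible assignments of the samples to the pieces of $h$.
Each assignment holds on a region defined by at most $2n$ linear inequalities, on which the $\tilde g_i$ are polynomial.
We add a parameter $z\in[-\eta/2,\eta/2]^d$ and put $g_0=-z$.
Theorem~\ref{thm:exact} then applies on the region, with $p=d$, $q=2d-1$, $r=2n+2d$ and $D=O(\Lambda)$.
The smallest value over the regions is $\hat S$.

\subsection{Proof of Theorem~\ref{thm:hard}}
\textbf{The hard problem.}
In $d$-SUM, we are given $m\ge d$ distinct integers $a_1,\dots,a_m$, and we ask whether $d$ of them sum to zero.
We recall why it is hard~\cite{pw}.

By the sparsification lemma~\cite{ipz} and the standard reduction from 3-SAT, ETH gives a constant $c_1>0$ such that Subset Sum with $v$ positive integers of $O(v)$ bits has no $O(2^{c_1v})$-time algorithm.
Let $T$ be the target.
Split the integers into $d$ groups of size at most $\lceil v/d\rceil$.
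Let $M$ exceed $T$ plus $d$ times the sum of all the integers.
For each distinct subset sum $s$ of group $j$, create the number $b=s+M(d+1)^j$.
Then $d$ of these numbers sum to $T'=T+M\sum_j(d+1)^j$ exactly when they come from different groups and their subset sums add up to $T$.
The numbers $db-T'$ form an equivalent $d$-SUM instance, with $m\le d\,2^{\lceil v/d\rceil}$.

Below we reduce $d$-SUM to the audit, with $n=O(m/\varepsilon)$, with $L$ polynomial in the bit size, and in time $n\,\mathrm{poly}(L)$.
The theorem then follows with $c_0=c_1/2$, for all $d\ge2/c_1$.

\textbf{The dataset.}
Put $t_i=a_i-\frac1{3d}$.
The dataset has $m$ \emph{curve samples}
\[
x_i=\gamma\,(t_i^d,\,1,\,t_i,\dots,t_i^{d-2}),\qquad y_i=\gamma\,(t_i^d+t_i^{d-1}),
\]
where the rational $\gamma>0$ is chosen so that all $|y_i|\le1$.
It also has $N=\lceil m/\varepsilon\rceil$ \emph{bulk samples}, with $x=\tau e_1$ and $y=1+j/N$ for $j\in[N]$.
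The number $\tau>0$ is fixed below.
We have $n=m+N$ and $m\le\varepsilon N$.

Let $J$ be a set of $d$ curve samples.
The sum $\sigma_J=\sum_{i\in J}t_i$ lies in $\mathbb Z-\frac13$, so it is non-zero.
Any polynomial of degree at most $d$ that vanishes on $\{t_i\}_{i\in J}$ is a multiple of $\prod_{i\in J}(t-t_i)$.
Its coefficient of $t^{d-1}$ is therefore $-\sigma_J$ times its coefficient of $t^d$.
We draw two consequences.

First, the vectors $(x_i)_{i\in J}$ are independent, because such a polynomial with no $t^{d-1}$ term must be zero.
Second, the vector $\beta^J$ that interpolates $J$ satisfies $-1=-\sigma_J(\beta_1^J-1)$.
Hence $\beta^J_1=1+1/\sigma_J$, and
\begin{equation}
\label{eq:interpolant}
\beta_1^J=-2\ \text{ if }\sum_{i\in J}a_i=0,\qquad \beta_1^J\ge\tfrac14\ \text{ otherwise}.
\end{equation}
Let $h_J=e_1^T(\sum_{i\in J}x_ix_i^T)^{-1}e_1>0$.
Cramer's rule gives an explicit bound $H\ge\max_Jh_J$ of polynomial bit size.
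We set $\tau=1/(HN)$.

\textbf{If some $J$ sums to zero, case (i) holds.}
Give weight $1$ to the bulk, a common weight $\omega>0$ to $J$, and weight $0$ to the other samples.
After minimizing over $\beta_2,\dots,\beta_d$, the weighted squared loss is
\[
\frac{\omega}{h_J}(\beta_1+2)^2+\sum_{j=1}^N\Big(\tau\beta_1-1-\frac jN\Big)^2.
\]
Its minimum is at $\beta_1=0$ when $\omega=\frac12h_J\tau\sum_j(1+j/N)$, and this value lies in $(0,1]$.
Therefore $S\le m\le\varepsilon n$.
Rescaling these weights so that they sum to $n$ makes each of them at most $n/N$.
Therefore $S_{\KL}\le\ln(n/N)\le\varepsilon$.

\textbf{If no $J$ sums to zero, case (ii) holds.}
Let $w\ge0$ give positive weight to some bulk sample, and let $\beta$ minimize the weighted loss.
We show that $\beta_1>0$.

If the support of $w$ does not span $\R^d$, we add curve samples with weight $1$, each independent of the current span, until it does.
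The added samples can be fitted exactly without changing the other fitted values.
The unique minimizer $\beta'$ of the enlarged problem thus has the same fitted values as $\beta$ on the support of $w$.
Since this support contains a bulk sample, $\beta_1'=\beta_1$.

By Cramer's rule and the Cauchy--Binet formula, a full-rank weighted least-squares solution is a convex combination of the interpolants of the independent $d$-subsets of the samples~\cite{bt}.
If such a subset contains a bulk sample, its interpolant has first coordinate $y/\tau>0$.
Otherwise the first coordinate is at least $1/4$, by~\eqref{eq:interpolant}.
Hence $\beta_1>0$.

Every weighting that is feasible in~\eqref{eq:stability} or~\eqref{eq:kl} thus vanishes on the bulk.
This gives $S\ge N\ge(1-\varepsilon)n$ and $S_{\KL}\ge\ln(n/m)\ge\ln(1/\varepsilon)$.

\textbf{Anti-concentration.}
All labels have absolute value at most $2$, so $\bar\rho\le2$.
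Take $\delta=\varepsilon/4$ and any $\beta$.
The bulk residuals are spaced by $1/N$, so at most $4\delta N+1$ of them have absolute value below $2\delta$.
With the curve samples, the count is at most $\varepsilon N+1+m\le3\varepsilon n$.

\subsection{Proof of Theorem~\ref{thm:faces}}
Let $\ell=d-2$.
We name the coordinates $*,0,1,\dots,\ell$, where $*$ is the audited one, so that $\beta_*=0$.
For $a\in\R^d$ and $\kappa>0$, the sample $x=\sqrt\kappa\,a$, $y=1/\sqrt\kappa$ has score
\[
g(\beta)=(1-\kappa\langle a,\beta\rangle)\,a.
\]
We allow $\kappa=0$ in this formula for now, and return to $\kappa>0$ at the end.

\textbf{The dataset.}
Let $\xi>0$ be small, and put $\zeta=\xi^{\ell+2}$ and $A=1+\ell(2m-\frac12)$.
The indices range over $j\in[\ell]$, $l\in\{0,\dots,m-1\}$ and $s\in\{-1,1\}$.
The $4m\ell+3$ samples are the following.
\[
\begin{array}{lll}
\text{pivot:} & a=e_*, & \kappa=0;\\[2pt]
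\text{driver:} & a=e_*+\xi e_0, & \kappa=1;\\[2pt]
\text{chain }(j,l,s)\text{:} & a=e_*+\xi^{j+1}\big(e_j-2s(m\,e_{j-1}-l\,e_*)\big), & \kappa=0;\\[2pt]
\text{switch }(j,l,s)\text{:} & a=e_*+s\zeta\,(e_j-l\,e_*), & \kappa=1;\\[2pt]
\text{anchor:} & a=-Ae_*-\tfrac{\xi}{2}e_0-(m-\tfrac12)\sum_{j=1}^{\ell}\xi^{j+1}e_j, & \kappa=0.
\end{array}
\]
Fix two sequences $k,k'\in\{0,\dots,m-1\}^\ell$.
Define a dual vector by
\[
u_*=1,\qquad u_\ell=\tfrac12,\qquad u_{j-1}=\frac{2k_j+u_j}{2m}\quad(j=\ell,\dots,1).
\]
All of $u_0,\dots,u_\ell$ lie in $(0,1)$.
Define the parameters by $\beta_0=u_0/(1+\xi u_0)$ and $\beta_j=u_j-k_j'-\frac12$ for $j\in[\ell]$.

\textbf{The margins.}
We compute $\mu=1-\langle u,g(\beta)\rangle$ for each sample.
The pivot and the driver have margin $0$, and the anchor has a positive margin.

The chain sample $(j,l,s)$ has margin $2\xi^{j+1}(k_j-l)$ if $s=1$, and $2\xi^{j+1}(l-k_j-u_j)$ if $s=-1$.
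For each $j$, only the sample $(j,k_j,1)$ has margin $0$.
Exactly $k_j+(m-1-k_j)=m-1$ of these samples have a positive margin.

The switch sample $(j,l,s)$ has margin
\[
1-(1-s\zeta\beta_j)\big(1+s\zeta(u_j-l)\big)=s\zeta\,(l-k_j'-\tfrac12)+O(\zeta^2).
\]
For small $\xi$, it is non-zero.
For each $(j,l)$, it is positive for exactly one value of $s$.

Let $B$ be the set of the $d$ samples with margin zero, and let $K$ be the set of samples with positive margin.
The set $B$ determines $k$, and the switch samples in $K$ determine $k'$.

\textbf{The optimal weights.}
We look for a solution of~\eqref{eq:estimating} on $\mathcal F(B,K)$.
The unknowns are the weight $w_*$ of the pivot, the weight $w_0$ of the driver, and the weights $w_j$ of the chain samples $(j,k_j,1)$.
We divide coordinate $j$ of the equation by $\xi^{j+1}$, for $j=0,\dots,\ell$.
As $\xi\to0$, the resulting linear system converges to
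\begin{gather*}
w_0=\tfrac12,\qquad w_j+(m-1)=m-\tfrac12\quad(j\in[\ell]),\\
w_*+w_0+\sum_{j=1}^\ell w_j+\ell(2m-1)=A.
\end{gather*}
The limit system is non-singular, and all coordinates of its solution equal $\frac12$.
For small $\xi$, the scores in $B$ are therefore independent, and the solution lies in $(0,1)^B$.
We fix $\xi$ small enough for all pairs $(k,k')$.

By~\eqref{eq:margin}, this solution is a minimizer of~\eqref{eq:lp}, and every minimizer agrees with it outside $B$.
Since the scores in $B$ are independent, the minimizer is unique.

We now replace $\kappa=0$ with a small positive number, and keep each $\beta$ fixed.
Both the dual vector that makes the margins vanish on $B$ and the weights on $B$ solve non-singular linear systems.
They therefore vary continuously with $\kappa$.
All strict inequalities persist, so the unique minimizer stays in the relative interior of $\mathcal F(B,K)$.

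The only face of dimension at most $d$ that contains this minimizer is $\mathcal F(B,K)$.
A complete list must thus contain the $m^{2\ell}=m^{2d-4}$ distinct faces given by the pairs $(k,k')$.

\end{document}
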